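\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\od}{od}
\DeclareMathOperator{\Dg}{diag}
\newcommand{\D}{\mathcal D}
\newcommand{\K}{\mathcal K}

\title{The Sharp Sampling Bound $\sqrt2$ for Global Stability of a Common Endemic Equilibrium in Time-varying Layered-network Epidemics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the discrete-time networked SIWS (susceptible-infected-water-susceptible) model whose time-varying rates share one endemic equilibrium. The existing global stability theorem requires symmetric spreading matrices. It also requires that, at each population node, the sampling period times the sum of the healing and maximal infection rates be at most $1$. For a well-defined model on a strongly connected network, with healing and decay rates that are not summable in time, we remove the symmetry and replace $1$ by $\sqrt2$. This constant is optimal over all such networks: for each larger constant, a periodic example has an open set of non-convergent solutions. The optimal constant for local stability is $3/2$. Under the bound $\sqrt2$, all nonzero solutions also track an endemic equilibrium that drifts slowly and stays away from the boundary, however fast the rates switch. The results extend to one endemic virus with any number of uniformly subcritical or critical competitors.
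\end{abstract}

\section{Introduction}

Epidemic data are reported at fixed intervals, and contact patterns change from one interval to the next. Discrete-time network models with time-varying rates are therefore natural. For such models one needs to know how long the sampling period $h$ may be before the discretization changes the long-term behaviour.

The networked susceptible-infected-susceptible (SIS) model of Par\'e et al.\ \cite{pare} is well defined when the healing and infection rates satisfy $h\delta_i\le1$ and $h\sum_j\beta_{ij}\le1$. Its endemic equilibrium has been studied under the stronger condition
\begin{equation}\label{eq:old}
h\Big(\delta_i+\sum_j\beta_{ij}\Big)\le1,
\end{equation}
which makes the update order preserving. Under \eqref{eq:old}, Prasse and Van Mieghem \cite{prasse} proved local stability and convergence from below. Liu et al.\ \cite{liu} proved global stability and left the relaxation of \eqref{eq:old} for future work. The bi-virus analysis of Gracy et al.\ \cite{bivirus} uses a condition of the same kind. Ahn and Hassibi \cite{ahn} gave an unstable example, but its parameters do not keep the unit cube invariant \cite[Remark 2]{liu}. All of these results concern constant rates. For time-varying rates, criteria for the stability of the healthy state are given in \cite{rami,periodic,infra}.

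The closest work is that of Cui, Liu, Jard\'on-Kojakhmetov and Cao \cite{cui}, who introduced the discrete-time SIWS model with several resources and several viruses. Their time-varying endemic theorem \cite[Section 3.4]{cui} asserts global stability under three restrictions: the analogue of \eqref{eq:old}, symmetry of every spreading matrix, and an endemic equilibrium common to the rates at all times. Their multi-virus theorem \cite[Section 4.4]{cui} has the same restrictions. The proof needs a nonnegative error matrix and a left Perron vector that does not depend on time. The first two restrictions provide these, and neither is available in our setting.

Our contributions are as follows. They hold for a well-defined model on a strongly connected network with non-summable healing and decay rates. 1) A common endemic equilibrium is globally asymptotically stable, without symmetry, when the constant $1$ in \eqref{eq:old} is replaced by $\sqrt2$. It is locally asymptotically stable up to the constant $3/2$. 2) Both constants are optimal. Between them, a locally stable equilibrium can coexist with permanent oscillations. 3) Under the bound $\sqrt2$, the equilibrium need not be common. If it drifts slowly and stays away from the boundary of the domain, all nonzero solutions track it. 4) These statements remain true in the presence of competitors that are uniformly subcritical or critical. We also show that, for constant rates, local stability needs no sampling condition beyond well-posedness.

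The proofs use a nested family of boxes as a Lyapunov function, which is a standard device \cite{blanchini}. Comparison with the endemic equilibrium goes back to Lajmanovich and Yorke \cite{ly}. The new ingredient is a pair of coupled fractional-linear barriers, each of which limits the overshoot across the other. Our counterexamples borrow the idea of signal restoration from the theory of unreliable circuits \cite{vn}.

Section~\ref{sec:pre} describes the model. Sections~\ref{sec:single} and~\ref{sec:multi} state the single-virus and multi-virus results, and Section~\ref{sec:con} discusses their scope. All proofs are in the Appendix.

\emph{Notations:} We write $[n]=\{1,\dots,n\}$ and $u_+=\max\{u,0\}$. The spectral radius is $\rho$, and $\|\cdot\|$ is the maximum norm. Vector inequalities and scalar functions of vectors are taken entrywise, and $u\gg\mathbf0$ means that all entries are positive. A superscript $+$ denotes the value at time $t+1$. ``Eventually'' means for all sufficiently large $t$.

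\section{Preliminaries and Single-virus Model Description}\label{sec:pre}

\subsection{Preliminaries}

The graph of a nonnegative matrix $M$ has an edge $j\to i$ when $M_{ij}>0$. It is strongly connected exactly when $M$ is irreducible. For a sequence of matrices, the \emph{recurrent graph} consists of the edges that are present at infinitely many times.

\subsection{Model Description}

There are $n$ population nodes with infected fractions $x_i$, and $m$ resources with pathogen concentrations $w_j$. The model of \cite{cui} is
\begin{equation}\label{eq:model}
\begin{aligned}
x_i^+&=(1-h\delta_i(t))x_i+h(1-x_i)\Big(\sum_{j=1}^n\beta_{ij}(t)x_j+\sum_{j=1}^m\beta^w_{ij}(t)w_j\Big),\\
w_j^+&=(1-h\delta^w_j(t))w_j+h\sum_{k=1}^nc^w_{jk}(t)x_k .
\end{aligned}
\end{equation}
The case $m=0$ is the SIS model. In \cite{cui} concentrations lie in $[0,w_{\max}]$. We take $w_{\max}$ as their unit, which replaces $\beta^w_{ij}$ by $\beta^w_{ij}w_{\max}$ and $c^w_{jk}$ by $c^w_{jk}/w_{\max}$. Put $N=n+m$, $z=(x,w)$, $\D=[0,1]^N$, and
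\[
B_f=\begin{bmatrix}[\beta_{ij}]&[\beta^w_{ij}]\\ {[c^w_{jk}]}&\mathbf0\end{bmatrix},\qquad
D_f=\Dg(\delta_1,\dots,\delta_n,\delta^w_1,\dots,\delta^w_m).
\]
For every node let $a_i=h(D_f)_{ii}$. For a population node let $b_i=h\sum_j(B_f)_{ij}$, and write $h(B_f)_{ij}=b_i\pi_{ij}$ with $\pi_{ij}\ge0$ and $\sum_j\pi_{ij}=1$. For a resource write $h(B_f)_{ij}=a_i\pi_{ij}$. All of these depend on $t$. With $v_i=\sum_j\pi_{ij}z_j$, the model becomes
\begin{equation}\label{eq:node}
z_i^+=(1-a_i)z_i+(1-z_i)b_iv_i\quad(i\le n),\qquad
z_i^+=(1-a_i)z_i+a_iv_i\quad(i>n).
\end{equation}

\subsection{Technical Assumptions}

\begin{assumption}\label{as:well}
The rates are nonnegative and $z(0)\in\D$. For all $t$, we have $0<a_i(t)\le1$ at every node, $b_i(t)\le1$ at every population node, and $\sum_j\pi_{ij}(t)\le1$ at every resource.
\end{assumption}

These are the well-posedness conditions of \cite{cui}. By \eqref{eq:node}, they make $\D$ positively invariant.

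\begin{assumption}\label{as:graph}
Either (a) the graph of $B_f(t)$ is strongly connected and independent of $t$, or (b) the recurrent graph is strongly connected and $a_i(t)<1$ for all $i\in[N]$ and all $t$.
\end{assumption}

Alternative (a) is the setting of \cite{cui}. Alternative (b) allows the topology to change.

\begin{assumption}[Sampling bound $c$]\label{as:c}
For all $i\in[n]$ and all $t$, $a_i(t)+b_i(t)\le c$.
\end{assumption}

In the original units this reads $h(\delta_i+\sum_j\beta_{ij}+\sum_j\beta^w_{ij}w_{\max})\le c$. The endemic results of \cite{cui} assume $c=1$.

\begin{assumption}\label{as:eq}
There is $\omega\in(0,1/2)$ such that, for each $t$, the system with its rates frozen at time $t$ has an equilibrium $z^*(t)\in[\omega,1-\omega]^N$. Moreover, $\sum_ta_i(t)=\infty$ for every $i\in[N]$.
\end{assumption}

With $y_i=\sum_j\pi_{ij}z^*_j$ and $\od(s)=s/(1-s)$, the equilibrium equations are
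\begin{equation}\label{eq:eq}
a_i\od(z_i^*)=b_iy_i\quad(i\le n),\qquad z_i^*=y_i\quad(i>n).
\end{equation}
The \emph{drift} of the equilibrium is
\[
d=\limsup_{t\to\infty}\ \max_{i\in[N]}\frac{|z_i^*(t+1)-z_i^*(t)|}{a_i(t)}.
\]
If $z^*(t)$ is a constant $z^*$, we call it a \emph{common endemic equilibrium}. In that case $d=0$.

\begin{remark}[Interpretation of Assumption~\ref{as:eq}]
All entries of an equilibrium in $\D$ are below $1$, so $\omega$ exists for any common equilibrium $z^*\gg\mathbf0$. The sums diverge whenever the healing and decay rates have a positive lower bound, for instance under switching among finitely many modes. The time-varying theorem of \cite{cui} does not state a condition of this kind, but one is needed there too. Indeed, the pairs $\varepsilon2^{-t}(B_f,D_f)$ share their equilibria, and the total displacement of any solution is $O(\varepsilon)$.
\end{remark}

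We recall one fact from \cite[Section 3.1]{cui}. For constant rates that satisfy Assumptions~\ref{as:well} and~\ref{as:graph}, there is at most one nonzero equilibrium in $\D$. It exists exactly when $\rho(D_f^{-1}B_f)>1$, and then all its entries are positive.

\section{Main Results on the Single-virus Model}\label{sec:single}

\subsection{Endemic Behaviour with Constant Parameters}

For constant rates, local stability does not require Assumption~\ref{as:c}.

\begin{prop}\label{prop:const}
Let the rates be constant, let Assumptions~\ref{as:well} and~\ref{as:graph} hold, and let $\rho(D_f^{-1}B_f)>1$. Then the endemic equilibrium of \eqref{eq:model} is locally exponentially stable.
\end{prop}
\begin{proof}See Appendix~\ref{app:const}.\end{proof}

\subsection{Time-varying Spreading Parameters}

Our main result assumes neither symmetry nor a dwell time.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{as:well}--\ref{as:eq} hold for \eqref{eq:model}, with a common endemic equilibrium $z^*$.
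\begin{itemize}
\item[i)] If $c\le\sqrt2$, then $z^*$ is asymptotically stable with domain of attraction $\D\setminus\{\mathbf0\}$.
\item[ii)] If $c\le3/2$, then $z^*$ is locally asymptotically stable.
\end{itemize}
\end{thm}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

Constant rates with $\rho(D_f^{-1}B_f)>1$ are a special case, so statement i) also extends the global stability result of \cite[Section 3.2]{cui}. Next we let the equilibrium move. The rates themselves may still jump at every step.

\begin{thm}\label{thm:track}
Let Assumptions~\ref{as:well}--\ref{as:eq} hold with $c\le\sqrt2$. For every $\varepsilon>0$ there is $d_0>0$ such that, if $d<d_0$, then every solution with $z(0)\ne\mathbf0$ satisfies
\[
\limsup_{t\to\infty}\|z(t)-z^*(t)\|\le\varepsilon .
\]
The number $d_0$ depends only on $\varepsilon$, $\omega$ and $N$, and under Assumption~\ref{as:graph}(b) it is independent of $N$. In particular, $d=0$ implies $z(t)-z^*(t)\to\mathbf0$.
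\end{thm}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

\subsection{Sharpness of the Sampling Bounds}

Neither constant in Theorem~\ref{thm:main} can be increased.

\begin{thm}\label{thm:sharp}
Fix $m\ge0$. In each of the following cases there are $n$ and periodic rates that satisfy Assumptions~\ref{as:well}, \ref{as:graph}(a), \ref{as:c} and~\ref{as:eq}, have a common endemic equilibrium $z^*$, and have the stated property.
\begin{itemize}
\item[i)] For $c>\sqrt2$: the equilibrium $z^*$ is locally asymptotically stable, but the solutions starting in a nonempty open subset of $\D$ have no limit.
\item[ii)] For $c>3/2$: the equilibrium $z^*$ is unstable.
\end{itemize}
\end{thm}
\begin{proof}See Appendix~\ref{app:sharp}.\end{proof}

By Proposition~\ref{prop:const}, $z^*$ is locally exponentially stable for each frozen mode in ii). The instability is therefore caused by switching.

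\begin{remark}[Origin of $\sqrt2$]
Put $\kappa=c-1$ and $\theta=\kappa/(1-\kappa)$. The example in i) has two chains of nodes. The first starts almost healthy and overshoots to nearly $1+2\theta$ times its equilibrium level. The second uses this excess to deplete its susceptibles, and so pushes a small infection level even lower. The cycle sustains itself when $2\theta\cdot\theta>1$, which is $c>\sqrt2$.
\end{remark}

\section{Extension to the Multi-virus Model}\label{sec:multi}

\subsection{Model Set-up}

Consider $l$ competing viruses, indexed by a superscript $k$, and let $S_i=1-\sum_kx_i^k$. In the notation of \eqref{eq:node}, the model of \cite[Section 4]{cui} is
\begin{equation}\label{eq:multi}
(z_i^k)^+=(1-a_i^k)z_i^k+S_ib_i^kv_i^k\quad(i\le n),\qquad
(z_i^k)^+=(1-a_i^k)z_i^k+a_i^kv_i^k\quad(i>n).
\end{equation}

\subsection{Technical Assumptions}

\begin{assumption}\label{as:mwell}
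Every virus satisfies Assumption~\ref{as:well}. For all $i\in[n]$ and all $t$, $S_i(0)\ge0$ and $\sum_kb_i^k(t)\le1$.
\end{assumption}

The states then remain in $\D$ with $S_i\ge0$, because
\begin{equation}\label{eq:S}
S_i^+=\sum_ka_i^kx_i^k+S_i\Big(1-\sum_kb_i^kv_i^k\Big).
\end{equation}

\begin{assumption}\label{as:comp}
Each virus $k\ge2$ satisfies Assumption~\ref{as:c} with some constant less than $2$, and $\sum_ta_i^k(t)=\infty$ for all $i\in[N]$. It is uniformly subcritical or critical, meaning that some $u^k\gg\mathbf0$ satisfies $B_f^k(t)u^k\le D_f^k(t)u^k$ for all $t$.
\end{assumption}

The competitors in \cite[Section 4.4]{cui} satisfy this assumption. They obey $B_f^k(t)\le B^k_{f\max}$ and $D_f^k(t)\ge D^k_{f\min}$, where the irreducible nonnegative matrix $I-hD^k_{f\min}+hB^k_{f\max}$ has spectral radius at most $1$. Its Perron vector serves as $u^k$.

\subsection{Analytical Results}

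\begin{thm}\label{thm:multi}
Let Assumptions~\ref{as:mwell} and~\ref{as:comp} hold for \eqref{eq:multi}, and let virus $1$ satisfy Assumptions~\ref{as:graph}--\ref{as:eq}. Then $z^k(t)\to\mathbf0$ for all $k\ge2$, and the following hold.
\begin{itemize}
\item[i)] If $c\le\sqrt2$, the conclusions of Theorem~\ref{thm:track} hold for $z^1(t)$ along every solution with $z^1(1)\neq\mathbf0$.
\item[ii)] If virus $1$ has a common endemic equilibrium $z^*$ and $c\le3/2$, then $(z^*,\mathbf0,\dots,\mathbf0)$ is asymptotically stable. If $c\le\sqrt2$, it attracts exactly the solutions with $z^1(1)\ne\mathbf0$, and all other solutions tend to the healthy state.
\end{itemize}
\end{thm}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

\begin{remark}
The condition $z^1(1)\ne\mathbf0$ is equivalent to $z^1(0)\ne\mathbf0$ unless the competitors initially occupy an entire population node; see Lemma~\ref{lem:pos}. Both constants are again optimal. The examples of Theorem~\ref{thm:sharp} have $b_i(t)<1$, so one can add competitors with small infection rates and start them at zero.
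\end{remark}

\section{Conclusion and Discussion}\label{sec:con}

Under Assumptions~\ref{as:well}, \ref{as:graph} and~\ref{as:eq}, the largest sampling bound that guarantees global stability of a common endemic equilibrium is $\sqrt2$. For local stability it is $3/2$. Linearization alone therefore overestimates the safe sampling period under arbitrary switching.

These constants are optimal over the class of all networks, and a particular network may tolerate more. Our examples are directed and time-varying. We make no claim of optimality within the smaller classes of symmetric or constant rates.

\begin{thebibliography}{99}
\bibitem{ahn} H.~J. Ahn and B.~Hassibi. Global dynamics of epidemic spread over complex networks. In \emph{52nd IEEE Conference on Decision and Control}, 4579--4585, 2013.
\bibitem{rami} M.~Ait Rami, V.~S. Bokharaie, O.~Mason and F.~R. Wirth. Stability criteria for SIS epidemiological models under switching policies. arXiv:1306.0135.
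\bibitem{blanchini} F.~Blanchini and S.~Miani. \emph{Set-Theoretic Methods in Control}. Birkh\"auser, 2008.
\bibitem{cui} S.~Cui, F.~Liu, H.~Jard\'on-Kojakhmetov and M.~Cao. Discrete-time layered-network epidemics model with time-varying transition rates and multiple resources. arXiv:2206.07425.
\bibitem{bivirus} S.~Gracy, J.~Liu, T.~Ba\c{s}ar and C.~A. Uribe. A discrete-time networked competitive bivirus SIS model. arXiv:2310.13853.
\bibitem{periodic} S.~Gracy et al. Analysis and distributed control of periodic epidemic processes. arXiv:1911.09175.
\bibitem{infra} S.~Gracy et al. Multi-competitive virus spread over a time-varying networked SIS model with an infrastructure network. arXiv:2303.08859.
\bibitem{hhg} W.~M. Hirsch, H.~Hanisch and J.-P. Gabriel. Differential equation models of some parasitic infections: methods for the study of asymptotic behavior. \emph{Comm. Pure Appl. Math.}, 38:733--753, 1985.
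\bibitem{ly} A.~Lajmanovich and J.~A. Yorke. A deterministic model for gonorrhea in a nonhomogeneous population. \emph{Math. Biosci.}, 28:221--236, 1976.
\bibitem{liu} F.~Liu, S.~Cui, X.~Li and M.~Buss. On the stability of the endemic equilibrium of a discrete-time networked epidemic model. arXiv:2001.07451.
\bibitem{pare} P.~E. Par\'e, J.~Liu, C.~L. Beck, B.~E. Kirwan and T.~Ba\c{s}ar. Analysis, estimation, and validation of discrete-time epidemic processes. \emph{IEEE Trans. Control Syst. Technol.}, doi:10.1109/TCST.2018.2869369.
\bibitem{prasse} B.~Prasse and P.~Van Mieghem. The viral state dynamics of the discrete-time NIMFA epidemic model. arXiv:1903.08027.
\bibitem{taussky} O.~Taussky. A recurring theorem on determinants. \emph{Amer. Math. Monthly}, 56:672--676, 1949.
\bibitem{vn} J.~von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In \emph{Automata Studies}, 43--98. Princeton University Press, 1956.
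\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Barriers and a one-step estimate}\label{app:barrier}

Let $\kappa\in\{\sqrt2-1,\,1/2\}$ and $\theta=\kappa/(1-\kappa)$, so that $\theta$ is $1/\sqrt2$ or $1$. We will use $\kappa(1+\theta)=\theta$ and $(1-\kappa)(1+\theta)=1$. For $r\ge0$ put
\[
\mu=(1-r)_+,\qquad\gamma=\theta r,\qquad g=\theta r^2,\qquad\lambda=1+\gamma+g,\qquad\Delta=\lambda-\mu,
\]
and define, for $s\in[0,1)$,
\[
L_r(s)=\frac{\mu s}{1-s+\mu s},\qquad U_r(s)=\frac{\lambda s}{1+\gamma s}.
\]
Both functions are the identity when $r=0$. For $s>0$, $L_r(s)$ is strictly decreasing in $r\in[0,1]$ and vanishes for $r\ge1$. The value $U_r(s)$ is unbounded in $r$ and strictly increasing, since $\partial_rU_r(s)=\theta s(1-s+2r+\theta r^2s)/(1+\gamma s)^2$. Thus the boxes
\[
\K_r(t)=\{z\in\D:\ L_r(z^*(t))\le z\le U_r(z^*(t))\}
\]
increase with $r$. The function $L_r$ is convex, $U_r$ is concave, and both vanish at $0$. Jensen's inequality, with any missing weight placed at $0$, gives
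\begin{equation}\label{eq:jensen}
z\in\K_r(t)\ \Longrightarrow\ L_r(y_i)\le v_i\le U_r(y_i)\quad\text{for all }i\in[N].
\end{equation}

Call $(a,b,s,y,x,v)\in[0,1]^6$ \emph{$r$-admissible} if $s,y\in[\omega,1-\omega]$ and
\[
a+b\le1+\kappa,\qquad a\od(s)=by,\qquad L_r(s)\le x\le U_r(s),\qquad L_r(y)\le v\le U_r(y).
\]
If $c\le1+\kappa$ and $z\in\K_r(t)$, then $(a_i,b_i,z_i^*,y_i,z_i,v_i)$ is $r$-admissible at each population node. Put $\Gamma=1+\omega^{-2}$, so that $a+b\le\Gamma a$, and write $f(x,v)=(1-a)x+(1-x)bv$.

\begin{lemma}\label{lem:step}
Let $R\subset(0,\infty)$ be compact, with $R\subset(0,\omega/2]$ if $\kappa=1/2$. Let $\xi\ge0$, with $\xi>0$ if $1\in R$. There is $\sigma>0$ such that, for all $r\in R$ and all $r$-admissible data with $x\ge\xi$,
\begin{equation}\label{eq:up}
U_r(s)-f(x,v)\ge(1-\Gamma a)_+\,(U_r(s)-x)+\sigma a .
\end{equation}
If $R\subset(0,1)$, then $\sigma$ can be chosen so that also
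\begin{equation}\label{eq:low}
f(x,v)-L_r(s)\ge(1-\Gamma a)_+\,(x-L_r(s))+\sigma a .
\end{equation}
\end{lemma}

\begin{proof}
Write $o=\od(s)$, $\eta=v/y$, $P=1+\mu o$ and $Q=1+(1+\gamma)o$. Then $bv=ao\eta$, and $o\ge by$ because $a\le1$. For $L=L_r(s)$ and $U=U_r(s)$ we have
\begin{equation}\label{eq:LU}
L=\frac{\mu o}{P},\qquad U=\frac{\lambda o}{Q},\qquad U-L=\frac{o(\Delta+\mu go)}{PQ}.
\end{equation}
With $T=a+bv$ and $\hat x=o\eta/(1+o\eta)$,
\begin{equation}\label{eq:convex}
f(x,v)=(1-T)x+T\hat x .
\end{equation}
Since $\eta\le\lambda/(1+\gamma y)<\lambda$ and $\lambda\ge1+\gamma$, we have $\hat x<U$. If $r<1$, then $\eta\ge\mu/(1-ry)>\mu$, so $\hat x>L$.

\emph{Step 1: $f(x,v)<U$ when $a>0$.} For $T\le1$ this follows from \eqref{eq:convex}. Let $T>1$. Then $v>0$ and $f$ is strictly decreasing in $x$, so $f(x,v)\le f(L,v)$. We have $f(L,v)-L=ao(\eta-\mu)/P$ and $aQ=a+(1+\gamma)by$. Using \eqref{eq:LU} and $o\ge by$, we get
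\[
U-f(L,v)\ge\frac{o}{PQ}(\Delta-E),\qquad E=a(\eta-\mu)+b\big((1+\gamma)v-\mu\lambda y\big).
\]
The bound $v\le U_r(y)$ can be written as $\eta\le\lambda-\gamma v$, or as $\lambda y\ge v(1+\gamma y)$. Hence
\begin{equation}\label{eq:E}
E\le a(\Delta-\gamma v)+bv(1+\gamma-\mu-\mu\gamma y).
\end{equation}

Suppose $r\ge1$. Then $\mu=0$ and $g\ge\gamma$, so
\begin{align*}
E&\le(1-v)a\lambda+v\big[a(g-\gamma)+(a+b)(1+\gamma)\big]\\
&\le\lambda-v\big[\gamma-\kappa(1+\gamma)\big]=\Delta-\kappa(r-1)v .
\end{align*}
This proves the claim for $r>1$. For $r=1$ we have $x\ge\xi>0=L$, so $f(x,v)<f(L,v)\le U$.

Suppose $r<1$. The right side of \eqref{eq:E} is linear in $(a,b)$ with positive coefficients. On the polygon $0\le a,b\le1$, $a+b\le1+\kappa$, its maximum is therefore at $(1,\kappa)$ or $(\kappa,1)$. At $(1,\kappa)$ it equals $\Delta-\kappa\mu\gamma vy<\Delta$, because $\kappa(r+\gamma)=\gamma$. At $(\kappa,1)$ it equals
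\begin{equation}\label{eq:vertex}
\Delta-r\big[(1-v)(1+\kappa r)-\mu v(\kappa-\theta y)\big].
\end{equation}
Now $y\ge v/(\lambda-\gamma v)$ and $\lambda-\gamma v=1+g+\gamma(1-v)<(1+\theta)(1+\kappa(1-v))$. Therefore
\[
\kappa-\theta y<\frac{\kappa(1+\kappa)(1-v)}{1+\kappa(1-v)}\le1-v .
\]
As $0<\mu v\le1$, the bracket in \eqref{eq:vertex} is positive. Thus $E<\Delta$.

\emph{Step 2: $f(x,v)>L$ when $a>0$ and $r<1$.} Since $f$ is nondecreasing in $v$, we may take $v=L_r(y)$. Then
\[
0<v\le y,\qquad\eta=\mu+rv,\qquad\mu y=v(1-ry)\le v(1-rv).
\]
For $T\le1$ use \eqref{eq:convex}. For $T>1$ we have $f(x,v)\ge f(U,v)$, where $f$ is regarded as an affine function of $x\in\mathbb R$. From $1-U=(1-go)/Q$ and $aP=a+\mu by$ we obtain
\[
f(U,v)-L=\frac{o}{PQ}(\Delta-E'),\qquad E'=(\lambda-\eta)(a+\mu by)+gbv-\mu go(1-bv).
\]
Use $o\ge by$, $1-bv\ge1-v$, $g=\gamma r$ and $\lambda-\eta=\Delta-rv=\gamma+g+r(1-v)$. This gives
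\begin{align*}
E'&\le a(\Delta-rv)+gbv+\mu by\big[\gamma(1+rv)+r(1-v)\big]\\
&\le a(\Delta-rv)+bv\big[g+\gamma(1-r^2v^2)+r(1-v)\big]\\
&<(a+bv)(\Delta-rv).
\end{align*}
Moreover, $a+bv=a(1-v)+(a+b)v\le1+\kappa v$, and
\[
(1+\kappa v)(\Delta-rv)=\Delta-(1-\kappa)rv\big[1+\theta v-\theta^2(1+r)\big].
\]
If $\theta^2=1/2$, the bracket is positive for every $r<1$. If $\theta=1$, it equals $v-r$, and $v\ge(1-r)\omega\ge\omega/2\ge r$. In both cases $E'<\Delta$.

\emph{Step 3: uniformity.} The tuples $(r,a,b,s,y,x,v)$ under consideration form a compact set, so $U-\hat x$ has a positive lower bound. If $a\le1/\Gamma$, then $a\le T\le\Gamma a\le1$, and \eqref{eq:up} follows from \eqref{eq:convex}. On the compact subset where $a\ge1/\Gamma$, Step 1 gives a positive lower bound for $U-f$, which again yields \eqref{eq:up}. The same argument with Step 2 proves \eqref{eq:low}.
\end{proof}

\subsection{Positivity, persistence and contraction of the boxes}

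We treat virus $1$ in \eqref{eq:multi} and omit its superscript. The case $l=1$ is \eqref{eq:model}. Throughout this subsection, Assumptions~\ref{as:graph}--\ref{as:mwell} hold with $c\le1+\kappa$. Put $e_i=\sum_{k\ge2}x_i^k$, so that
\begin{equation}\label{eq:pert}
x_i^+=f(x_i,v_i)-e_ib_iv_i .
\end{equation}
We will use the following elementary fact. If $\alpha(t)\in[0,1]$ and $\sum_t\alpha(t)=\infty$, then for any real sequence $q(t)$ and constant $\bar q$,
\begin{equation}\label{eq:fact}
q^+\ge(1-\alpha)q+\alpha\bar q\ \text{ eventually}\quad\Longrightarrow\quad\liminf_tq(t)\ge\bar q .
\end{equation}

\begin{lemma}\label{lem:pos}
Let $z(1)\ne\mathbf0$. Under Assumption~\ref{as:graph}(a), suppose also that $d<\omega^2/(6N)$. Then eventually $z(t)\gg\mathbf0$. The condition $z(1)\ne\mathbf0$ holds if $z(0)\ne\mathbf0$ and $e_i(0)<1$ for all $i\in[n]$.
\end{lemma}

\begin{proof}
By \eqref{eq:eq}, $b_i>0$. Hence $e_i^+\le\sum_{k\ge2}(1-a_i^k)x_i^k+S_i(1-b_i)<1$, so $e_i(t)<1$ for $t\ge1$. At any time when all $e_i<1$, infection crosses edges in the following sense: if $z_j>0$, $j\to i$ and $z_i=0$, then $z_i^+>0$. Under (b), positive entries stay positive, and both claims follow.

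Assume (a). By \eqref{eq:eq}, the largest entry of $z^*(t)$ is attained at a population node, and there $a_i\le1-z_i^*<1$. If $z(t)\gg\mathbf0$, that node is still positive at time $t+1$. If $z(t)\ne\mathbf0$ has a zero entry, some edge leads from a positive entry to a zero entry. So $z(t)\ne\mathbf0$ implies $z(t+1)\ne\mathbf0$ whenever all $e_i(t)<1$. This proves the last claim and shows that $z(t)\ne\mathbf0$ for all $t\geq1$.

Call node $i$ \emph{interior} if $0<z_i<1$ and, when $i\le n$, also $S_i>0$. If an in-neighbour of $i$ is interior, then $0<v_i<1$. In that case a resource is interior at the next time. A population node has $S_i^+>0$ by \eqref{eq:S}, and $x_i^+>0$ if $S_i>0$. In particular, once all nodes are interior they remain so.

Take $t_1$ large, put $t_2=t_1+3N$, and let $i_0\le n$ maximize $z_i^*(t_1)$. Write $s=z^*_{i_0}(t)$. The drift bound gives $y_{i_0}<s+\omega^2\le s+s^2$ on $[t_1,t_2]$, so $a_{i_0}<1-s^2<1$ there. Infection reaches $i_0$ by time $t_1+N-1$ and stays there until $t_2$. By \eqref{eq:S}, $i_0$ is interior on $[t_1+N,t_2]$. If $j$ is interior on $[t,t_2]$ and $j\to i$, then $i$ is interior on $[t+2,t_2]$. Hence all nodes are interior at time $t_2$.
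\end{proof}

\begin{lemma}\label{lem:pers}
Let $\kappa=\sqrt2-1$ and $e_i(t)\to0$ for all $i\in[n]$. There are $\nu\in(0,1)$ and $\xi,d_0>0$, depending only on $\omega$, with the following property. If $d<d_0$ and eventually $\mathbf0\ll z(t)\in\K_{1+\nu}(t)$, then eventually $z(t)\ge\xi\mathbf1$.
\end{lemma}

\begin{proof}
Here $1+2\theta=1/\kappa$, so $U_1(s)<\od(s)/\kappa$. By compactness, we can choose $\nu\in(0,1/2)$ such that
\begin{align}
(1-\nu)(1-2\nu)&\ge(1+\nu)(1-\omega),\label{eq:nu1}\\
(1-\nu)\,a\,\big(1-U_{1+\nu}(s)-\nu\big)&\ge(1+\nu)\Big(1-\frac{a\od(s)}{\sqrt2-a}\Big)\label{eq:nu2}
\end{align}
for all $s\in[\omega,1-\omega]$ and $a\in[1-\nu,1]$. Choose $d_0>0$ with $(1+\nu)(1-d_0\omega^{-2})\ge1+\nu/2$, and put $\chi_0=\nu^2\omega/2$. We consider only times so late that the hypotheses on $z(t)$ hold, $e_i\le\nu$, and $|z_i^*(t+1)-z_i^*(t)|\le d_0a_i$.

Let $\ell_i=\od(z_i^*)$ for $i\le n$ and $\ell_i=(1-\nu)\od(z_i^*)$ for $i>n$, and put $q_i=z_i/\ell_i$. Suppose that all $q_i\ge\chi$ at some time, where $0<\chi\le\chi_0$. Set $\chi'=(1+\nu)\chi$ and $\tilde q_i=\min\{q_i,\chi'\}$. We claim that
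\begin{equation}\label{eq:grow}
z_i^+/\ell_i\ge(1-a_i)\tilde q_i+a_i\chi' .
\end{equation}
At a resource, convexity of $\od$ gives $v_i\ge\chi\od(z_i^*)\ge\chi'\ell_i$, and \eqref{eq:grow} follows. At a population node it gives $v_i\ge(1-\nu)\chi\od(y_i)$. By \eqref{eq:eq},
\[
\frac{x_i^+}{\ell_i}\ge(1-a_i)q_i+a_i\frac{(1-\nu)S_i}{1-y_i}\,\chi .
\]
There are three cases.
\begin{itemize}
\item If $x_i\le\nu$, then $S_i\ge1-2\nu$, and \eqref{eq:nu1} gives \eqref{eq:grow}.
\item If $x_i>\nu$ and $a_i\le1-\nu$, then $x_i^+\ge\nu^2\ge\chi'\ell_i$.
\item If $a_i>1-\nu$, use $y_i\ge a_i\od(z_i^*)/(\sqrt2-a_i)$ and $S_i\ge1-U_{1+\nu}(z_i^*)-\nu$. Then \eqref{eq:nu2} gives $x_i^+\ge\chi'\ell_i$.
\end{itemize}
The right side of \eqref{eq:grow} is at most $\chi'$, so the claim holds in each case.

The derivative of $\log\od$ is at most $\omega^{-2}$ on $[\omega,1-\omega]$. Hence $\ell_i/\ell_i^+\ge1-d_0\omega^{-2}a_i$, and \eqref{eq:grow} yields
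\[
\tilde q_i^+\ge(1-a_i)\tilde q_i+a_i(1+\nu/2)\chi .
\]
So the bounds $q_i\ge\chi$ persist, and \eqref{eq:fact} shows that $\bar\chi:=\liminf_t\min_iq_i(t)\ge(1+\nu/2)\chi$. Since $z(t)\gg\mathbf0$, some positive $\chi$ is available, and thus $\bar\chi>0$. If $\bar\chi\le\chi_0$, taking $\chi$ slightly below $\bar\chi$ gives a contradiction. Hence $\bar\chi>\chi_0$, and $\xi=(1-\nu)\omega\chi_0$ has the required property.
\end{proof}

\begin{lemma}\label{lem:desc}
Let $R=[r_1,r_2]$ and $\xi$ be as in Lemma~\ref{lem:step}, and let $e_i(t)\to0$ for all $i\in[n]$. There is $d_0>0$, depending only on $R$, $\xi$, $\omega$ and $\kappa$, with the following property. If $d<d_0$ and eventually $\xi\mathbf1\le z(t)\in\K_{r_2}(t)$, then eventually $z(t)\in\K_{r_1}(t)$.
\end{lemma}

\begin{proof}
We find $\tau>0$ such that, for each $r\in R$, eventual membership in $\K_r(t)$ implies eventual membership in $\K_{r-\tau}(t)$. Finitely many applications then prove the lemma.

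Choose $r_*<1$ and $\tau_0\in(0,r_1/2)$ such that $L_{r-2\tau_0}\le\xi$ on $[\omega,1-\omega]$ whenever $r\in R$ and $r>r_*$. This is immediate if $1\notin R$. Otherwise it follows from $\xi>0$ and $L_r\le(1-r)_+/\omega$. Let $\sigma$ be valid in \eqref{eq:up} on $R$ and in \eqref{eq:low} on $R\cap(0,r_*]$. Let $C$ be a Lipschitz constant for $L_r(s)$ and $U_r(s)$, in each variable, on $[0,r_2]\times[\omega,1-\omega]$. Put $\tau=\min\{\tau_0,\sigma/(6C\Gamma)\}$ and require $Cd_0\le\sigma/4$.

Consider a population node. Let $q$ be the gap $U_r(z_i^*)-x_i$ or, when $r\le r_*$, the gap $x_i-L_r(z_i^*)$. Eventually the barrier moves by at most $\sigma a_i/4$ per step, and $e_ib_iv_i\le e_i\Gamma a_i\le\sigma a_i/4$. By Lemma~\ref{lem:step} and \eqref{eq:pert},
\[
q^+\ge(1-\Gamma a_i)_+q+\sigma a_i/2 .
\]
Applying \eqref{eq:fact} with $\alpha=\min\{1,\Gamma a_i\}$ gives $\liminf q\ge\sigma/(2\Gamma)>2C\tau$. So eventually
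\[
L_{r-2\tau}(z_i^*)\le x_i\le U_{r-2\tau}(z_i^*)\qquad(i\le n),
\]
where for $r>r_*$ the lower bound comes from $x_i\ge\xi$.

Resources receive input only from population nodes. By Jensen's inequality, eventually $L_{r-2\tau}(z_i^*)\le v_i\le U_{r-2\tau}(z_i^*)$ for $i>n$. Let $q$ now be either of the signed gaps $U_{r-2\tau}(z_i^*)-z_i$ and $z_i-L_{r-2\tau}(z_i^*)$. Then $q^+\ge(1-a_i)q-Cd_0a_i$, so $\liminf q\ge-Cd_0$. The difference $U_{r-\tau}-U_{r-2\tau}$ has a positive lower bound, uniformly for $r\in R$ and $s\in[\omega,1-\omega]$. So does $L_{r-2\tau}-L_{r-\tau}$ when $r-\tau\le1$, and otherwise $L_{r-\tau}=0$. Taking $Cd_0$ below these two bounds completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:const}}\label{app:const}

We use the diagonal dominance argument for irreducible matrices \cite{taussky}, with weights that depend on the eigenvalue. Suppose that the Jacobian at $z^*$ has an eigenvalue $\zeta$ with $|\zeta|\ge1$ and eigenvector $u$. Let $\psi=\arg\zeta$, $\alpha=(\cos\psi)_+$ and $\phi(s)=s^\alpha(1-s)$. The function $\phi$ is concave and nonnegative on $[0,1]$. Put $M=\max_j|u_j|/\phi(z_j^*)$.

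At a population node $i$, write $s=z_i^*$, $p=b_iy_i\in(0,1)$ and $T=a_i+p\in(0,2)$. Then $p=Ts$ by \eqref{eq:eq}. The eigenvalue equation and concavity give
\begin{equation}\label{eq:eig1}
|\zeta-1+T|\,|u_i|\le(1-s)b_i\sum_j\pi_{ij}|u_j|\le M(1-s)\phi(p)=M\phi(s)T^\alpha(1-p).
\end{equation}
We claim that
\begin{equation}\label{eq:eig2}
|\zeta-1+T|\ge|e^{\mathrm i\psi}-1+T|\ge T^\alpha(1-p),
\end{equation}
and that the second inequality is strict if $a_i<1$. The first holds because $|T-1|<1\le|\zeta|$. If $\cos\psi\ge0$, the weighted arithmetic-geometric mean inequality gives
\[
|e^{\mathrm i\psi}-1+T|^2=\alpha T^2+(1-\alpha)\big(1+(T-1)^2\big)\ge T^{2\alpha}.
\]
If $\cos\psi<0$, then $\alpha=0$. The middle term of \eqref{eq:eig2} is then at least $1$ when $T\le1$, and at least $2-T=(1-p)+(1-a_i)$ when $T>1$. This proves the claim.

At a resource, we have $|\zeta-1+a_i|\ge a_i$ and $|\zeta-1+a_i|\,|u_i|\le a_i\sum_j\pi_{ij}|u_j|\le a_iM\phi(z_i^*)$.

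At a node that attains $M$, all these inequalities must be equalities. Its in-neighbours therefore attain $M$, and by strong connectivity every node does. But the population node with the largest $z_i^*$ has $a_i\le1-z_i^*<1$, so \eqref{eq:eig2} is strict there. This contradiction shows that the Jacobian has spectral radius less than $1$.\qed

\subsection{Proof of Theorems~\ref{thm:main}, \ref{thm:track} and~\ref{thm:multi}}\label{app:main}

It suffices to prove Theorem~\ref{thm:multi}. The other two theorems are its case $l=1$, where $z(0)\ne\mathbf0$ implies $z(1)\ne\mathbf0$ by Lemma~\ref{lem:pos}.

\emph{Extinction of the competitors.} Fix $k\ge2$ and omit this superscript. Set $S_i=1$ at resources, $q_{ij}=(B_f)_{ij}/(D_f)_{ii}$ and $H_i=\sum_jq_{ij}z_j$. Then
\[
z_i^+=(1-a_i)z_i+a_iS_iH_i,\qquad\sum_jq_{ij}u_j\le u_i .
\]
Thus the $q_{ij}$ are bounded and $M(t)=\max_iz_i(t)/u_i$ is nonincreasing. Suppose that its limit $M$ is positive. The set $J=\{i:\limsup_tz_i(t)=Mu_i\}$ is nonempty. Choose $i\in J$ with $u_i$ maximal, taking a population node if possible.

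We use a discrete form of the fluctuation lemma \cite{hhg}: there is a sequence of times tending to infinity along which $z_i^+\to Mu_i$ and $\liminf(S_iH_i-z_i)\ge0$. Suppose there were none. Then, for some $\varepsilon>0$ and all large $t$, the inequality $z_i^+>Mu_i-\varepsilon$ would imply $z_i^+\le z_i-\varepsilon a_i$. The first inequality holds infinitely often, so by backward induction it would hold at all large times. Summing the second would contradict $\sum_ta_i=\infty$.

Pass to a subsequence along which $a_i$, $S_i$, $q_{ij}$ and $z$ converge, and use the same letters for the limits. Then
\[
Mu_i=(1-a_i)z_i+a_iS_iH_i\le S_iH_i\le H_i\le M\sum_jq_{ij}u_j\le Mu_i .
\]
Hence $S_i=1$, $\sum_jq_{ij}u_j=u_i$, and $j\in J$ whenever $q_{ij}>0$. If $i$ is a resource, then $\sum_jq_{ij}\le1$, so some population node $j\in J$ has $u_j\ge u_i$. If $i$ is a population node, then $S_i=1$ forces $z_i=0$ and hence $a_i=1$. Assumption~\ref{as:comp} then gives $\sum_jq_{ij}<1$, so some $j\in J$ has $u_j>u_i$. Both cases contradict the choice of $i$. Therefore $M=0$, and $e_i(t)\to0$ for all $i\in[n]$.

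\emph{Statement i).} We return to virus $1$ and take $\kappa=\sqrt2-1$. Let $\nu$ and $\xi$ be given by Lemma~\ref{lem:pers}. Choose $r_2>2$ with $U_{r_2}(\omega)\ge1$, so that $\K_{r_2}(t)=\D$. Choose $r_1\in(0,1)$ such that $L_{r_1}$ and $U_{r_1}$ are within $\varepsilon$ of the identity on $[\omega,1-\omega]$. For sufficiently small $d$, the following hold in turn.
\begin{enumerate}
\item Eventually $z(t)\in\K_{1+\nu}(t)$, by Lemma~\ref{lem:desc} on $[1+\nu,r_2]$ with lower bound $0$.
\item Eventually $z(t)\ge\xi\mathbf1$, by Lemmas~\ref{lem:pos} and~\ref{lem:pers}.
\item Eventually $z(t)\in\K_{r_1}(t)$, by Lemma~\ref{lem:desc} on $[r_1,1+\nu]$ with lower bound $\xi$.
\end{enumerate}
The smallness conditions on $d$ depend only on $\varepsilon$ and $\omega$, except for the one in Lemma~\ref{lem:pos} under Assumption~\ref{as:graph}(a).

\emph{Statement ii).} Take $\kappa=1/2$. The boxes $\K_r$ are now independent of time. They are neighbourhoods of $z^*$ that shrink to $z^*$ as $r\downarrow0$. Fix $r\in(0,\omega/2]$, and let $\sigma$ be given by Lemma~\ref{lem:step} for $R=\{r\}$ and $\xi=0$. Each competitor has nonincreasing $M(t)$, so small initial states of the competitors ensure $e_i(t)\le\sigma/\Gamma$ for all $t$. Then \eqref{eq:jensen}, Lemma~\ref{lem:step} and \eqref{eq:pert} show that $z(0)\in\K_r$ implies $z(t)\in\K_r$ for all $t$. This proves stability.

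Since $d=0$, Lemma~\ref{lem:desc} applies on $[r_1,r]$ for every $r_1\in(0,r)$, so these solutions converge to $z^*$. For $c\le\sqrt2$, statement i) gives convergence whenever $z^1(1)\neq\mathbf0$. If $z^1(1)=\mathbf0$, virus $1$ stays at zero.\qed

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

Take $h=1$. In this subsection $\kappa\in(0,1)$ is a parameter with $1+\kappa\le c$, and $\theta=\kappa/(1-\kappa)$. We prescribe $x^*\in(0,1)^n$ below, and let each $w_j^*$ be the mean of its entries. Write $p_i=x_i/x_i^*$ for the relative infection level.

\emph{Elementary operations.} The \emph{step} $(i\leftarrow j;a,b)$ is the mode with $\delta_i=a$, $\beta_{ij}=b$ and all other rates zero. We require $a,b\in(0,1]$, $a+b\le1+\kappa$ and $a\od(x_i^*)=bx_j^*$. A step fixes $z^*$ and changes only $x_i$.

For any $i\ne j$, choosing $a$ small gives a step with $a+b\le1$. Repeating it $\ell$ times sends $x_i$ to $\hat x+(1-a-bx_j)^\ell(x_i-\hat x)$, where $\hat x=bx_j/(a+bx_j)$. As $\ell\to\infty$, these maps converge in $C^1(\D)$ to the \emph{relaxation of $i$ to $j$}, which sets
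\begin{equation}\label{eq:relax}
p_i:=\frac{p_j}{1+(p_j-1)x_i^*},\qquad\text{so that}\qquad\frac{1-x_i}{1-x_i^*}=\frac1{1+(p_j-1)x_i^*}.
\end{equation}

Steps have zero rates, so we perturb them by a base mode. In the base mode, each resource has $a_i=1/2$ and $\pi_{ij}=1/n$ for $j\le n$. Each population node has $\pi_{ij}=1/N$ for all $j$, with $b_i$ given by \eqref{eq:eq} and $a_i>0$ so small that $a_i+b_i\le1$. The equilibrium equations and the upper bounds on the rates are linear conditions on $(B_f,D_f)$. Therefore a convex combination of a step and the base mode, with positive weight on the latter, has equilibrium $z^*$ and the graph of the base mode. It satisfies Assumption~\ref{as:well} with $b_i<1$, and Assumption~\ref{as:c} with constant $1+\kappa$.

Consequently, every finite composition $\Phi$ of steps and relaxations is a $C^1$ limit of period maps of periodic systems that satisfy the assumptions of the theorem, with sampling bound $1+\kappa$.

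\emph{The basic chain.} Take nodes $0,\dots,k$ with equilibrium values $s_0,\dots,s_k$, where $\od(s_i)=\kappa s_{i-1}$. For fixed $k$ and $s_0\to0$,
\begin{equation}\label{eq:sum}
\sum_{i=1}^ks_i=\theta(1-\kappa^k)s_0+O(s_0^2).
\end{equation}
To \emph{run the chain against} an outside node $j$, first relax $0$ to $k$, then relax $1,\dots,k$ to $j$, and then apply $(i\leftarrow i-1;1,\kappa)$ for $i=1,\dots,k$ in this order. The $i$th of these steps sets $p_i$ to $p_{i-1}(1-x_i)/(1-s_i)$. By \eqref{eq:relax}, the run replaces $p_k$ by $G(p_k,p_j)$, where
\begin{equation}\label{eq:G}
G(p,q)=\frac{p}{\big(1+(p-1)s_0\big)\prod_{i=1}^k\big(1+(q-1)s_i\big)} .
\end{equation}

\emph{Statement i).} Take $\kappa=\min\{c-1,1/2\}$, so that $2\theta^2>1$. Add nodes $0',\dots,(2k)'$ with equilibrium values $s'_0,\dots,s'_{2k}$, where
\[
\od(s'_i)=s'_{i-1}/\kappa\quad(1\le i\le k),\qquad\od(s'_i)=\kappa s'_{i-1}\quad(k<i\le2k).
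\]
Let $\Phi$ be the following composition.
\begin{enumerate}
\item Relax $1',\dots,(2k)'$ to node $k$.
\item For $i=1,\dots,2k$ in order, apply $(i'\leftarrow(i-1)';\kappa,1)$ if $i\le k$, and $(i'\leftarrow(i-1)';1,\kappa)$ if $i>k$.
\item Run the basic chain against $(2k)'$.
\item Apply $(0'\leftarrow0';(1-s_0')/2,1/2)$.
\end{enumerate}
After operation 2, the relative level of $(2k)'$ is a continuous function $\Lambda(p_k,x_{0'})$ of these two initial values alone. Suppose that $p_k=0$ and $x_{0'}=s_0'$. Operation 1 sets $x_{1'},\dots,x_{(2k)'}$ to zero, and operation 2 gives $x_{(2k)'}=\kappa^ks_0'$. We have $1/s'_i=1+\kappa/s'_{i-1}$ for $i\le k$, and $1/s'_i+\theta=(1/s'_{i-1}+\theta)/\kappa$ for $i>k$. Hence
\[
\Lambda_0:=\Lambda(0,s_0')=s_0'\Big(\frac1{s'_k}+\theta-\kappa^k\theta\Big)\longrightarrow s_0'(1+2\theta)\qquad(k\to\infty).
\]
Since $2\theta^2>1$, we can fix $s_0'$ near $1$ and then $k$ large so that $(\Lambda_0-1)\theta(1-\kappa^k)>1$. By \eqref{eq:sum}, we can then fix $s_0$ so small that
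\[
(1-s_0)\prod_{i=1}^k\big(1+(\Lambda_0-1)s_i\big)>1 .
\]
Operation 4 multiplies $x_{0'}-s_0'$ by $1-x_{0'}/2$. Define
\[
\mathcal Q_\varepsilon=\{z\in\D:\ p_k\le\varepsilon,\ |x_{0'}-s_0'|\le\varepsilon\}.
\]
By \eqref{eq:G} and continuity, there are $0<\varepsilon'<\varepsilon<s_0'$ with $\Phi(\mathcal Q_\varepsilon)\subset\mathcal Q_{\varepsilon'}$. Every period map sufficiently close to $\Phi$ therefore maps $\mathcal Q_\varepsilon$ into itself.

The closed set $\mathcal Q_\varepsilon$ has nonempty interior and contains neither $\mathbf0$ nor $z^*$. The limit of a convergent solution is an equilibrium of each mode, so it is $\mathbf0$ or $z^*$. Thus no solution starting in $\mathcal Q_\varepsilon$ converges. Since $1+\kappa\le3/2$, Theorem~\ref{thm:main} shows that $z^*$ is locally asymptotically stable.

\emph{Statement ii).} Take $\kappa>1/2$, so that $\theta>1$. By \eqref{eq:sum}, we can choose $k$ and then $s_0$ such that $\alpha=1-s_0$ and $\beta=\sum_{i=1}^ks_i$ satisfy $\alpha+\beta>1$. Use two copies of the basic chain, and let $p$ and $q$ be the relative levels of their last nodes. Let $\Phi$ run the first chain against the last node of the second, and then the second against the last node of the first.

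The pair $(p,q)$ evolves independently of the other coordinates, by $(p,q)\mapsto\big(G(p,q),G(q,G(p,q))\big)$. The Jacobian of this map at $(1,1)$ is
\[
\begin{bmatrix}\alpha&-\beta\\-\alpha\beta&\alpha+\beta^2\end{bmatrix}.
\]
Conjugation by $\Dg(1,-1)$ gives a positive matrix with row sums $\alpha+\beta$ and $\alpha+\beta(\alpha+\beta)$, both greater than $1$. So the Jacobian of $\Phi$ at $z^*$ has an eigenvalue outside the unit circle. The same is true of every period map sufficiently $C^1$-close to $\Phi$, and $z^*$ is unstable for the corresponding periodic system.\qed

\end{document}
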